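# Cutting-Plane Extensions of the Projected Landweber Algorithm for Inconsistent Split Equality Problems in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Given closed convex sets $C$ and $Q$ and matrices $A$ and $B$, the approximate split equality problem (ASEP) asks for $x\in C$ and $y\in Q$ minimizing $\|Ax-By\|$. Byrne and Moudafi solved it with the projected Landweber (PLW) algorithm. They also replaced the sets by sub-gradient half-spaces, and proved convergence of that version when the minimum is zero.

We show that the inconsistent case can be solved by keeping all the half-spaces. The resulting *cutting-plane* PLW algorithm (CPLW) adds one cut per constraint at each step and allows the same step-lengths as the PLW. In finite dimensions its iterates converge to a solution under two assumptions. First, a solution and Lagrange multipliers exist. Second, either the defining convex functions grow at most quadratically or the iteration is confined to a bounded set.

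Under the same assumptions, the proximal cutting-plane method converges without the descent test used in bundle methods, and its best iterate has error $o(1/k)$. Examples show that convergence can fail with a fixed number of recent cuts, without multipliers, and in Hilbert space.

**Key Words:** split equality; inconsistent feasibility; projected Landweber algorithm; cutting planes; bundle methods.

## 1 Introduction

In [7], Byrne and Moudafi introduced the simultaneous split equality algorithm (SSEA), a relative of the CQ algorithm [6]. It minimizes $\|Ax-By\|$ over $x\in C$ and $y\in Q$, whether or not the minimum is zero. Since projections onto $C$ and $Q$ may be expensive, they also gave a *relaxed* version, which projects onto sub-gradient half-spaces, and a *perturbed* version, which projects onto convergent approximations of the sets. For these two versions they proved convergence only in the consistent case. They also identified the obstacle: a minimizer over a set need not be a minimizer over a larger set.

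Both versions can in fact fail on inconsistent problems (Propositions 3.1 and 10.1). We prove that their combination succeeds: generate half-spaces as in the relaxed version, and project onto the intersection of all those found so far. Our main result, Theorem 4.1, establishes convergence of the whole sequence for the full range of step-lengths in [7]. It assumes finite dimension, a solution with Lagrange multipliers, and either quadratic growth or a bounded domain. The constraints need not be smooth and the solution need not be unique. The algorithm has no vanishing step-lengths or inner accuracy tests.

The theorem also allows a nonsmooth term in the objective. It therefore shows that, under the same assumptions, a proximal bundle method that keeps all its cuts may accept every step.

The difficulty is that the iterates are infeasible, so their values can lie below the optimal value. Each such step can increase the distance to the solutions, and we must prove that these increases are summable. Two estimates do this. Over $T$ steps, most iterates lie on a path of speed about $1/T$ (Section 5). Along such a path, few cuts can improve on all earlier cuts by as much as $T^{-1-\varepsilon}$ (Section 6).

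## 2 Preliminaries

Let $G$ be a real matrix with $n$ columns, let $L=\rho(G^TG)$, and let $f(w)=\frac12\|Gw-d\|^2$. We read $2/L$ as $+\infty$ when $G=0$. Let $X\subseteq\mathbb R^n$ be a nonempty closed convex set, such as $\mathbb R^n$ or a large box. Let $g,h_1,\dots,h_p:\mathbb R^n\to\mathbb R$ be convex, and write $h_0=g$. We consider the problem

$$\text{minimize } f(w)+g(w)\ \text{ over }\ S=\{w\in X\mid h_i(w)\le0,\ 1\le i\le p\}. \tag{2.1}$$

Its optimal value is $F^*$. The ASEP is a case with $g=0$; see Section 8. We make two assumptions.

**(A1)** Problem (2.1) has a solution, and there are $\lambda_1,\dots,\lambda_p\ge0$ such that $f+g+\sum_{i=1}^p\lambda_ih_i\ge F^*$ on $X$.

**(A2)** Either $X$ is bounded, or each of $h_0,\dots,h_p$ is bounded above by a multiple of $1+\|w\|^2$.

For a solvable problem, (A1) holds if $p=0$. It also holds if some point of $X$ satisfies all the constraints strictly [20, Theorem 28.2].

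We use (A2) only through its consequence

$$\|\xi\|=O(1+\|w\|)\qquad\text{for } w\in X,\ \xi\in\partial h_i(w). \tag{2.2}$$

For bounded $X$, this is local boundedness of the sub-differential. In the other case, apply the sub-gradient inequality at $w+(1+\|w\|)\xi/\|\xi\|$ and bound $h_i(w)$ below by a fixed affine minorant.

We write $t_+=\max(t,0)$, and measure the error of a point $w\in X$ by

$$\operatorname{err}(w)=|f(w)+g(w)-F^*|+\sum_{i=1}^p h_i(w)_+ .$$

## 3 The Relaxed PLW Algorithm

Take $g=0$, $X=\mathbb R^n$ and one constraint $h$. The relaxed PLW algorithm of [7] projects $w^k-\gamma\nabla f(w^k)$ onto the half-space

$$H_k=\{w\mid h(w^k)+\langle\xi^k,w-w^k\rangle\le0\},\qquad \xi^k\in\partial h(w^k).$$

For inconsistent problems it cannot be repaired by a small step-length, or by remembering a fixed number of half-spaces.

**Proposition 3.1** *For every $m\ge1$ and $\gamma\in(0,2)$ there is a problem in $\mathbb R^{m+1}$, with $L=1$ and satisfying (A1) and (A2), on which projection onto the intersection of the last $m$ half-spaces has a periodic run of infeasible points.*

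**Proof:** For $(x,y)\in\mathbb R^m\times\mathbb R$, let $f=\frac12y^2$ and $h=1+\|x\|_\infty-y$. Put $r=\gamma/(2+\gamma)$, and start from $x^0=(r,\dots,r)$ and $y^0=1-r$. Take the coordinates $i$ in cyclic order, using at step $k$ the cut $1+\operatorname{sgn}(x_i^k)x_i-y\le0$.

The gradient step lowers $y$ to $1-3r$. Projection onto the new cut changes the sign of $x_i$ and restores $y=1-r$. The resulting point satisfies the preceding $m-1$ cuts with equality, so it is also the projection onto the intersection. The run has period $2m$, and $h=2r$ along it. ■

## 4 The Cutting-Plane PLW Algorithm

**Algorithm 4.1 (CPLW)** Take $w^0\in X$. Given $w^k$, choose any $\xi_i^k\in\partial h_i(w^k)$, for $0\le i\le p$, and put

$$\ell_i^k(w)=h_i(w^k)+\langle\xi_i^k,w-w^k\rangle,$$

$$g_k=\max_{j\le k}\ell_0^j,\qquad S_k=\{w\in X\mid \ell_i^j(w)\le0,\ 1\le i\le p,\ j\le k\}.$$

Let

$$w^{k+1}=\operatorname*{argmin}_{w\in S_k}\Big\{g_k(w)+\frac1{2\gamma_k}\|w-w^k+\gamma_k\nabla f(w^k)\|^2\Big\}. \tag{4.1}$$

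When $g=0$, the step is $w^{k+1}=P_{S_k}(w^k-\gamma_kG^T(Gw^k-d))$.

Let $F_k$ equal $f+g_k$ on $S_k$ and $+\infty$ elsewhere, and let $\phi_k=F_k(w^{k+1})$. Then $F_k\le F_{k+1}$, and $F_k(z)\le F^*$ for each solution $z$.

**Theorem 4.1 (The Cutting-Plane PLW Algorithm)** *Assume (A1), (A2) and $0<\inf\gamma_k\le\sup\gamma_k<2/L$. Then the following hold.*

*(a) The sequence $\{w^k\}$ converges to a solution of (2.1).*

*(b) $\sum_k|\phi_k-F^*|<\infty$.*

*(c) There are $\theta>0$, depending only on $n$, and a set $\mathcal E$ of indices, with $O(N^{1-\theta})$ members below $N$, such that $\sum_{k\notin\mathcal E}\operatorname{err}(w^k)<\infty$. In particular, $\min_{j\le k}\operatorname{err}(w^j)=o(1/k)$.*

The proof is completed in Section 7. We begin with the one-step inequalities.

Fix $\sigma\in(0,\frac12)$ with $\gamma_kL\le2-2\sigma$ for all $k$, and fix a solution $z^*$. By (A1), $z^*$ minimizes the Lagrangian over $X$. Since $f$ is quadratic, this gives

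$$f(w)+g(w)+\sum_{i=1}^p\lambda_ih_i(w)\ge F^*+\tfrac12\|G(w-z^*)\|^2,\qquad w\in X. \tag{4.2}$$

In particular, $Gz=Gz^*$ for every solution $z$. Define

$$u_k=\Big(F^*-\phi_k+\tfrac{1-\sigma}2\|G(w^{k+1}-z^*)\|^2\Big)_+ .$$

**Lemma 4.1** *There are constants $0<\alpha\le1\le\beta$ with the following properties. If $F_k(z)<\infty$ and $F_k\ge\mu$ on the segment $[z,w^{k+1}]$, then*

$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2-\alpha(\phi_k-\mu)+\beta(F_k(z)-\mu). \tag{4.3}$$

*If $z$ is a solution, then*

$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2-\alpha(\phi_k-F^*)_++\beta u_k. \tag{4.4}$$

*Moreover, $u_k\le(F^*-\mu)/\sigma$ whenever $F_k\ge\mu$ on $[z^*,w^{k+1}]$.*

**Proof:** Put $a=G(w^k-z)$, $a^+=G(w^{k+1}-z)$, $\delta=\|w^{k+1}-w^k\|$ and $t=1-2\sigma$. The optimality condition for (4.1), together with the exact expansion of $f$ about $w^k$, gives

$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2+2\gamma_k(F_k(z)-\phi_k)+\gamma_k\|a^+-a\|^2-\gamma_k\|a\|^2-\delta^2 .$$

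We have $\gamma_k\|a^+-a\|^2\le(1+t)\delta^2$ and $\|a^+-a\|^2\le(1+t)\|a^+\|^2+(1+t^{-1})\|a\|^2$. Hence the last three terms add up to at most

$$\gamma_k\Big(\frac t{1+t}\|a^+-a\|^2-\|a\|^2\Big)\le\gamma_kt\|a^+\|^2.$$

Let $\omega=\sigma/(1-\sigma)$ and $\Delta=F_k(z)-\phi_k+\frac{1-\sigma}2\|a^+\|^2$. We have shown that

$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2+2\gamma_k\big[(1-\omega)\Delta+\omega(F_k(z)-\phi_k)\big].$$

Since $F_k$ is the sum of $f$ and a convex function,

$$\mu\le F_k\big((1-\sigma)z+\sigma w^{k+1}\big)\le F_k(z)-\sigma\Delta .$$

So $\Delta\le(F_k(z)-\mu)/\sigma$, and the bracket is at most $(F_k(z)-\mu)/\sigma-\omega(\phi_k-\mu)$. For $z=z^*$, adding $F^*-F_k(z^*)\ge0$ to this bound on $\Delta$ gives the stated bound on $u_k$.

For any solution $z$ we have $\Delta\le u_k$ and $F_k(z)-\phi_k\le u_k-(\phi_k-F^*)_+$. The bracket is then at most $u_k-\omega(\phi_k-F^*)_+$. It remains to take $\alpha=\min(1,2\omega\inf\gamma_k)$ and $\beta=\max(1,2\sup\gamma_k/\sigma)$. ■

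For $k\ge1$, we measure how much the new cuts improve on the earlier ones by

$$e_k=\sum_{i=0}^p\Big(h_i(w^k)-\max_{j<k}\ell_i^j(w^k)\Big).$$

Let $\zeta^k=\sum_{i=0}^p\xi_i^k$ and $\Lambda=\max(1,\lambda_1,\dots,\lambda_p)$.

**Lemma 4.2** *We have $u_k\le\Lambda e_{k+1}$ and $\operatorname{err}(w^{k+1})\le|\phi_k-F^*|+e_{k+1}$. Also,*

$$\langle\zeta^k-\zeta^j,w^k-w^j\rangle\ge e_k\qquad\text{for all } j<k. \tag{4.5}$$

**Proof:** Every term of $e_{k+1}$ is nonnegative. The term with $i=0$ equals $f(w^{k+1})+g(w^{k+1})-\phi_k$. Each term with $i\ge1$ is at least $h_i(w^{k+1})_+$, because $w^{k+1}\in S_k$. These facts give the second inequality, and with (4.2) they give the first. For (4.5), sum over $i$ the identity

$$\langle\xi_i^k-\xi_i^j,w^k-w^j\rangle=\big(h_i(w^k)-\ell_i^j(w^k)\big)+\big(h_i(w^j)-\ell_i^k(w^j)\big),$$

whose last term is nonnegative. ■

## 5 The Speed of the Iterates

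The next proposition uses only (4.3) and the fact that the functions increase. It does not depend on how they are generated.

**Proposition 5.1** *Fix $n\ge1$, $m\ge3$ and $0<\alpha\le1\le\beta$. The following holds for all sufficiently large integers $K$, with $T=K^m$.*

*Let $F_0\le\dots\le F_{T-1}$ be lower semi-continuous convex functions on $\mathbb R^n$. Let $w^0,\dots,w^T$ satisfy $\phi_k=F_k(w^{k+1})<\infty$ and property (4.3). Suppose that these points lie in a convex set of diameter at most $D$, with $D>0$, on which $F_0\ge\mu_0$. Suppose also that $\sum_{k<T}(\phi_k-\mu_0)\le D^2$.*

*Then all but at most $T^{1-1/(2m^2)}$ of the indices $k<T$ satisfy*

$$\|w^l-w^k\|\le K^{8n+11}\,\frac DT\,(l-k)\qquad\text{for } k\le l\le T. \tag{5.1}$$

**Proof:** We examine the path near $w^k$ on $m$ time scales. Each large gain in speed from one scale to a finer one will produce a direction almost orthogonal to the previous ones, and this can happen only $n$ times.

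Subtract $\mu_0$ from the functions. Then multiply distances by $T/D$ and function values by $(T/D)^2$. This preserves (4.3), so we may assume that $\mu_0=0$ and $D=T$. Put $R=K^{1/m}$ and $\kappa=\beta/\alpha$.

*Step 1: Monotone quantities.* For $k<b\le T$, let

$$\mu(k,b)=\min\{F_k(z)\mid z\in\operatorname{conv}(w^{k+1},\dots,w^b)\}.$$

This is nondecreasing in $k$ and nonincreasing in $b$, and $0\le\mu(k,b)\le\phi_k\le T^2$. Put

$$E(k,b)=\sum_{j=k}^{b-1}\big(\mu(j,b)-\mu(k,b)\big),\qquad E(b,b)=0.$$

Then $0\le E(k,b)\le T^2$, and for $k\le b'<b$,

$$E(k,b)-E(b',b)\ge(b-b')\big(\mu(b',b)-\mu(k,b)\big)\ge0. \tag{5.2}$$

For $b'<b$, a *test point* for $(b',b)$ is a point $z\in\operatorname{conv}(w^{b'+1},\dots,w^b)$ with $F_{b'}(z)\le T^2$. For such a point and $k\le b'$, put

$$W_z(k)=\beta(b'-k)\big(F_{b'}(z)-\mu(k,b)\big),\qquad V_z(k)=\|w^k-z\|^2+W_z(k).$$

Apply (4.3) at steps $k,\dots,l-1$, always with $\mu=\mu(k,b)$. Summing gives

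$$V_z(l)+\alpha\sum_{j=k}^{l-1}\big(\phi_j-\mu(k,b)\big)\le V_z(k),\qquad k\le l\le b'. \tag{5.3}$$

The terms of this sum are nonnegative. Thus $V_z$ and $W_z$ are nonincreasing, with values in $[0,2\beta T^3]$.

We use two test points for each pair $(b',b)$. The first is a point at which $\mu(b',b)$ is attained. The second is an iterate $w^{j+1}$ for which $\phi_j$ is smallest among $b'\le j<b$.

*Step 2: Good indices.* For $0\le i\le m$, let $\tau_i=K^{m-i}$, and divide $[0,T)$ into consecutive *cells of level $i$*, each of length $\tau_i$. To a cell $[a,b)$ attach the function $E(\cdot,b)$ on $[a,b]$. To a cell $[a,b')$ whose parent ends at $b>b'$, attach also $V_z$ and $W_z$ for both test points of $(b',b)$. Each cell $J$ then carries at most five nonincreasing functions $\chi$. Define

$$\varpi(j)=\sum_{J\ni j}\ \sum_{\chi\text{ attached to }J}|J|\log\frac{1+\chi(j)}{1+\chi(j+1)}.$$

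By telescoping, $\sum_j\varpi(j)\le5(m+1)T\log(1+2\beta T^3)$.

Given $k$, let $b_i$ be the right endpoint of its cell of level $i$. Call $k$ *good* if

$$\sum_{j=k}^{l-1}\varpi(j)\le R(l-k)\quad(k<l\le T),\qquad b_i-b_{i+1}\ge\frac{\tau_i}R\quad(0\le i<m).$$

Proceeding from the left, we can cover the indices that fail the first condition by disjoint intervals on which the mean of $\varpi$ exceeds $R$. So there are at most $R^{-1}\sum_j\varpi(j)$ of them. At most $2mT/R$ indices fail the second condition. Since $R=T^{1/m^2}$, all but $T^{1-1/(2m^2)}$ indices are good when $K$ is large.

Fix a good index $k$. Let $\chi$ be attached to a cell $J\ni k$, and let $l$ lie between $k$ and the right endpoint of $J$. From $1-1/s\le\log s$ we get

$$0\le\chi(k)-\chi(l)\le R\,\frac{l-k}{|J|}\,\big(1+\chi(k)\big). \tag{5.4}$$

Since $\|w^l-z\|^2=V_z(l)-W_z(l)$, each test point $z$ attached to $J$ satisfies

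$$\Big|\|w^l-z\|^2-\|w^k-z\|^2\Big|\le R\,\frac{l-k}{|J|}\,\big(1+V_z(k)\big). \tag{5.5}$$

*Step 3: The speed at each level.* For $0\le i<m$, let $z_i$ and $z_i'$ be the first and second test points for $(b_{i+1},b_i)$. Define positive numbers $r_i$ and $v_i$ by

$$r_{-1}^2=2T^2,\qquad r_i^2=V_{z_i}(k)+\tau_{i+1}^2\quad(i\ge0),\qquad v_i=\frac{r_i}{\tau_{i+1}}\quad(i\ge-1).$$

For $0\le i\le m$ we have

$$\|w^l-w^k\|\le2r_{i-1}\quad(k\le l\le b_i),\qquad 1+E(k,b_i)\le\frac{r_{i-1}^2}\alpha. \tag{5.6}$$

For $i=0$ this follows from the hypotheses. For $i\ge1$ it follows from (5.3) for $z_{i-1}$, because $\mu(j,b_i)-\mu(k,b_i)\le\phi_j-\mu(k,b_{i-1})$.

By (5.2), (5.4) and (5.6),

$$W_{z_i}(k)\le\beta\tau_{i+1}\,\frac{E(k,b_i)-E(b_{i+1},b_i)}{b_i-b_{i+1}}\le\kappa R^2K^{-2}r_{i-1}^2 .$$

Also $\tau_{i+1}\le r_{i-1}/K$. Therefore

$$r_i^2\le\|w^k-z_i\|^2+2\kappa R^2K^{-2}r_{i-1}^2. \tag{5.7}$$

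By (5.6), $\|w^k-z_i\|\le2r_{i-1}$. So, for large $K$, we always have $v_i\le3Kv_{i-1}$.

Call $i$ a *jump* if $v_i>2\sqrt\kappa\,R\,v_{i-1}$. At a jump, (5.7) gives $\|w^k-z_i\|^2\ge r_i^2/2$.

*Step 4: Almost orthogonal directions.* For a jump $i\le m-3$, put $a_i=z'_{i+2}-z_i$. The point $z'_{i+2}$ is an iterate $w^l$ with $0<l-k\le\tau_{i+2}$. Hence (5.5) for $z_i$ gives

$$\|a_i\|^2\ge\Big(\frac12-\frac RK\Big)r_i^2\ge\frac{r_i^2}4 .$$

Consider the sum in (5.3) for $z_i$, with $l=b_{i+1}$. It includes the indices $b_{i+3}\le j<b_{i+2}$, of which there are at least $\tau_{i+3}$. Since $z'_{i+2}$ corresponds to the smallest of these values $\phi_j$, and $\mu(k,b_{i+2})\ge\mu(k,b_i)$, we obtain $W_{z'_{i+2}}(k)\le\kappa r_i^2$. With (5.6), this gives

$$1+V_{z'_{i+2}}(k)\le6\kappa r_i^2 .$$

Now let $j$ be a later jump with $j\le m-3$ and $v_j\ge K^4v_i$. Since $v_j\le(3K)^{j-i}v_i$, we have $j\ge i+3$. Apply (5.5) to $z_i$ and to $z'_{i+2}$, and subtract. For $k\le l\le b_j$, we find

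$$2\,|\langle w^l-w^k,a_i\rangle|\le7\kappa R\,\frac{\tau_j}{\tau_{i+3}}\,r_i^2 .$$

The vector $a_j$ is a difference of two points of $\operatorname{conv}(w^k,\dots,w^{b_j})$. So the right side also bounds $|\langle a_i,a_j\rangle|$. For large $K$ it follows that

$$\frac{|\langle a_i,a_j\rangle|}{\|a_i\|\,\|a_j\|}\le28\kappa RK^3\,\frac{v_i}{v_j}\le\frac{28\kappa R}K<\frac1n. \tag{5.8}$$

*Step 5: Counting directions.* Put $i_0=-1$. As long as possible, let $i_{s+1}$ be the first jump $i$ with $i_s<i\le m-3$ and $v_i\ge K^4v_{i_s}$. At most $n$ jumps are selected. Otherwise (5.8) would give $n+1$ unit vectors in $\mathbb R^n$ with a strictly diagonally dominant, hence invertible, Gram matrix.

A run of levels without a jump multiplies $v_i$ by at most $(2\sqrt\kappa R)^m\le K^2$. Thus $v_i\le K^6v_{i_s}$ at every level $i\le m-3$ after $i_s$ and before the next selected jump, if there is one. Consequently $v_{i_{s+1}}\le K^8v_{i_s}$. Allowing for the last two levels, we obtain

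$$v_i\le13K^{8n+8}\qquad\text{for } -1\le i<m .$$

Finally, given $l>k$, take the largest $i$ with $l\le b_i$. Then $l-k\ge\tau_i/K^2$. This is clear if $i\ge m-1$, and otherwise $l-k>b_{i+1}-b_{i+2}\ge\tau_{i+2}$. By (5.6),

$$\|w^l-w^k\|\le2v_{i-1}\tau_i\le26K^{8n+10}(l-k),$$

which proves (5.1). ■

## 6 Counting the Deep Cuts

By (4.5), the steps with large $e_k$ give pairs $(w^k,\zeta^k)$ that are uniformly separated in the sense of monotone operators. A short path cannot carry many such pairs.

**Lemma 6.1** *For each $n\ge0$ there is $\pi_n\ge0$ with the following property. Let $M\ge2$, and let $x^j,\zeta^j\in\mathbb R^n$, for $1\le j\le N$, satisfy*

$$\|\zeta^j\|\le1,\qquad\langle\zeta^j-\zeta^l,x^j-x^l\rangle\ge1\quad(j\ne l),\qquad\sum_{j<N}\|x^{j+1}-x^j\|\le NM .$$

*Then $N\le M^{\pi_n}$.*

**Proof:** We use induction on $n$. For $n=0$ we have $N\le1$.

Let $n\ge1$. Put $N'=\lfloor(8M)^{\pi_{n-1}}\rfloor+1$ and $\ell=4N'M$. We may suppose that $N\ge N'$. The indices contain at least $N/(2N')$ disjoint blocks of $N'$ consecutive members. The path has length greater than $\ell$ on at most $N/(4N')$ of these blocks. So at least $N/(4N')$ blocks are *short*, meaning that the path has length at most $\ell$ on them.

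In a short block, the convex hull of the $\zeta^j$ has width greater than $1/(2\ell)$ in every direction. Indeed, suppose that this fails in some direction. That direction contributes at most $\frac12$ to each inner product $\langle\zeta^j-\zeta^l,x^j-x^l\rangle$ in the block. Project onto its orthogonal complement and double the $x^j$. The induction hypothesis then gives $N'\le(8M)^{\pi_{n-1}}$, which is false.

By John's theorem [14], a convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilation about its center contains the body. Hence each of these hulls contains a ball of radius $r=1/(4n\ell)$.

Take two short blocks whose balls have centers at most $r$ apart. Let $x$ and $x'$ be their first points. If $\zeta$ and $\zeta'$ belong to the two blocks, the hypotheses give

$$\langle\zeta-\zeta',x-x'\rangle\ge-4\ell .$$

This inequality extends to the convex hulls. Choosing $\zeta$ and $\zeta'$ in the two balls so as to minimize the left side, we get $-r\|x-x'\|\ge-4\ell$. Thus $\|x-x'\|\le4\ell/r$.

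The unit ball can be covered by at most $(5/r)^n$ sets of diameter $r$. The points $x^j$ are at least $\frac12$ apart, so each of these sets contains the centers of at most $(1+16\ell/r)^n$ short blocks. Therefore

$$N\le4N'\,(5/r)^n\,(1+16\ell/r)^n .$$

Since $M\ge2$, the right side is at most a power of $M$ with exponent depending only on $n$. ■

## 7 Convergence of the CPLW Algorithm

**Proof of Theorem 4.1:** The implied constants below may depend on the problem, the starting point and the step-length bounds, but not on the indices. Put

$$D_N^2=1+\|w^0-z^*\|^2+\beta\sum_{k<N}u_k .$$

By (4.4) and the definition of $u_k$,

$$\max_{k\le N}\|w^k-z^*\|\le D_N,\qquad\alpha\sum_{k<N}(\phi_k-F^*)_+\le D_N^2,\qquad\sum_{k<N}(F^*-\phi_k)_+\le D_N^2. \tag{7.1}$$

We shall show that $\{D_N\}$ is bounded.

*Step 1: A bound for every step.* Fix $N$, and write $D=D_N$. Let $Z$ be the closed ball of radius $D$ about $z^*$, and let $\nu_k=F^*-\min_ZF_k$. These numbers are nonnegative and nonincreasing. We claim that

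$$\sigma u_k\le\nu_k=O(D^2/k),\qquad1\le k<N. \tag{7.2}$$

The first inequality is part of Lemma 4.1. For the estimate on $\nu_k$, suppose that $\nu_k>0$, and put $t=1+\alpha/(2\beta)$. For $i\ge0$, the indices $j\le k$ with $t^i\nu_k\le\nu_j<t^{i+1}\nu_k$ form an interval $[a,b]$, if there are any.

Let $z$ minimize $F_b$ over $Z$. Sum (4.3) over $[a,b]$, with $\mu=F^*-\nu_a$, and use (7.1). This gives

$$\alpha(b-a+1)\nu_a\le5D^2+\beta(b-a+1)(\nu_a-\nu_b).$$

Since $\beta(\nu_a-\nu_b)\le\alpha\nu_a/2$, the interval has at most $10D^2/(\alpha t^i\nu_k)$ members. Summing over $i$ proves (7.2).

*Step 2: A better bound for most steps.* Put $\varepsilon=1/(3\pi_n+2)$. Choose $m$ with $(8n+11)/m\le\varepsilon$, and put $\theta=1/(2m^2)$, so that $\theta\le\varepsilon$. Starting from a large $N_0$, define

$$T_s=\lfloor N_s^{1/m}\rfloor^m,\qquad N_{s+1}=N_s+T_s .$$

Then $N_s/2\le T_s\le N_s$, so the $T_s$ grow geometrically.

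Fix a large $s$. Write $T=T_s$, and use the notation of Step 1 with $N=N_{s+1}$. With $\mu_0=F^*-\nu_{N_s}$, inequalities (7.1) and (7.2) give

$$\sum_{N_s\le k<N_{s+1}}(\phi_k-\mu_0)=O(D^2).$$

Proposition 5.1 therefore applies to this window, with a fixed multiple of $D$ in place of $D$. After deleting at most $T^{1-\theta}$ indices, the polygon through the remaining iterates has length $O(T^\varepsilon D)$.

Put $\eta=D^2T^{-1-\varepsilon}$, and let $N^*$ be the number of remaining indices with $e_k>\eta$. By (2.2) and $D\ge1$, we have $\|\zeta^k\|\le\Gamma D$ for a constant $\Gamma$. At these $N^*$ indices, consider the pairs

$$\Big(\frac{\Gamma D}\eta\,w^k,\ \frac{\zeta^k}{\Gamma D}\Big).$$

By (4.5), they satisfy the first two hypotheses of Lemma 6.1. Their path has length $O(T^{1+2\varepsilon})$.

If $N^*\ge T^{1-\varepsilon}$, the lemma applies with $M=O(T^{3\varepsilon})$ and gives $T^{1-\varepsilon}=O(T^{3\varepsilon\pi_n})$. This is impossible for large $T$, because $1-\varepsilon>3\varepsilon\pi_n$. Hence

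$$e_k\le D^2T^{-1-\varepsilon}\quad\text{for all but at most }2T^{1-\theta}\text{ indices }k\in[N_s,N_{s+1}). \tag{7.3}$$

*Step 3: Summation.* Use $u_k\le\Lambda e_{k+1}$ when the bound in (7.3) holds for $k+1$, and use (7.2) otherwise. We obtain

$$D_{N_{s+1}}^2-D_{N_s}^2=O(T_s^{-\theta})\,D_{N_{s+1}}^2 .$$

Since $\sum_sT_s^{-\theta}<\infty$, the sequence $\{D_N\}$ is bounded. Thus $\sum_ku_k<\infty$ and $\{w^k\}$ is bounded. Statement (b) follows from (7.1).

Let $\mathcal E$ consist of the exceptional indices in (7.3), together with finitely many initial indices. It has $O(N^{1-\theta})$ members below $N$. Outside $\mathcal E$ we have $e_k=O(k^{-1-\varepsilon})$, so Lemma 4.2 and (b) give $\sum_{k\notin\mathcal E}\operatorname{err}(w^k)<\infty$. For large $k$, at least $k/4$ indices in $[k/2,k]$ lie outside $\mathcal E$, and the sum of their errors tends to zero. This proves (c).

By (c), a subsequence converges to some $w^*\in X$ with $\operatorname{err}(w^*)=0$, that is, to a solution. By (4.4),

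$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2+\beta u_k .$$

Since the $u_k$ are summable, $\|w^k-w^*\|$ has a limit, as in the usual quasi-Fejér argument [9]. That limit is zero, which proves (a). ■

The theorem also holds for any convex $f$ with $L$-Lipschitz gradient, provided that $0<\inf\gamma_k$ and $\gamma_k\le1/L$. In that case the descent lemma gives

$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2+2\gamma_k(F_k(z)-\phi_k),$$

and the proof applies with the terms involving $G$ omitted.

## 8 The Cutting-Plane SSEA

Let $C=\{x\in X_1\mid c(x)\le0\}$ and $Q=\{y\in X_2\mid q(y)\le0\}$. Here $c$ and $q$ are finite convex functions, and $X_1$ and $X_2$ are closed convex subsets of Euclidean spaces. Start from $(x^0,y^0)\in X_1\times X_2$. With $\xi^j\in\partial c(x^j)$ and $\eta^j\in\partial q(y^j)$, define

$$C_k=\{x\in X_1\mid c(x^j)+\langle\xi^j,x-x^j\rangle\le0,\ j\le k\},$$

$$Q_k=\{y\in X_2\mid q(y^j)+\langle\eta^j,y-y^j\rangle\le0,\ j\le k\}.$$

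The cutting-plane SSEA has the iterative step

$$x^{k+1}=P_{C_k}\big(x^k-\gamma_kA^T(Ax^k-By^k)\big), \tag{8.1}$$

$$y^{k+1}=P_{Q_k}\big(y^k+\gamma_kB^T(Ax^k-By^k)\big). \tag{8.2}$$

This is the CPLW algorithm with $G=[A\ \ {-B}]$, $d=0$, $g=0$, $h_1(x,y)=c(x)$ and $h_2(x,y)=q(y)$. Theorem 4.1 therefore gives the following.

**Corollary 8.1** *Suppose that the ASEP has a solution with Lagrange multipliers. Suppose that either $X_1$ and $X_2$ are bounded, or $c$ and $q$ grow at most quadratically. If $0<\inf\gamma_k\le\sup\gamma_k<2/\rho(G^TG)$, then $\{(x^k,y^k)\}$ converges to a minimizer of $\|Ax-By\|$ over $C\times Q$.*

In the consistent case the multipliers can be taken to be zero. In the inconsistent case they exist whenever $c$ is negative somewhere on $X_1$ and $q$ is negative somewhere on $X_2$. This condition concerns the two sets separately and does not involve $A$ or $B$.

When $B=I$, the limit of $\{x^k\}$ minimizes $\|Ax-P_QAx\|$ over $C$. So, under the same assumptions, the algorithm solves the approximate split feasibility problem.

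## 9 The Proximal Cutting-Plane Algorithm

When $f=0$ and $p=0$, the CPLW step becomes

$$w^{k+1}=\operatorname*{argmin}_{w\in X}\Big\{\max_{j\le k}\big[g(w^j)+\langle\xi^j,w-w^j\rangle\big]+\frac1{2\gamma_k}\|w-w^k\|^2\Big\}, \tag{9.1}$$

where $\xi^j\in\partial g(w^j)$. This is the proximal bundle method with all cuts retained and every step accepted.

**Corollary 9.1** *Let $g:\mathbb R^n\to\mathbb R$ be convex and attain its minimum over $X$. Suppose that $X$ is bounded or that $g$ grows at most quadratically. If $0<\inf\gamma_k\le\sup\gamma_k<\infty$, then the iterates (9.1) converge to a minimizer, and*

$$\min_{j\le k}g(w^j)-\min_Xg=o(1/k).$$

In particular, any constant step-length will do for a Lipschitz convex function that has a minimizer.

## 10 The Perturbed PLW Algorithm

In the consistent case, [7, Theorem 10.1] allows any closed convex sets $S_k\supseteq S$ that epi-converge to $S$. Decreasing sets with intersection $S$ have this property. In the inconsistent case it is not enough, so Theorem 4.1 does depend on how the cuts are generated.

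**Proposition 10.1** *There are closed convex sets $S_k\subseteq\mathbb R^2$, decreasing to a set $S$ with nonempty interior, such that $f(x,y)=\frac12y^2$ has a nonempty compact set of minimizers over $S$, but the iteration $w^{k+1}=P_{S_k}(w^k-\nabla f(w^k))$ has a bounded run that does not converge.*

**Proof:** Put $t_j=1+2^{-j}$ for $j\ge0$. For $j\ge1$, put

$$\eta_j=8^{-j^2},\qquad\psi_j(x)=-\eta_j\big((-1)^jx+t_j\big),\qquad a_j(x,y)=1+\psi_j(x)-y .$$

Let $S$ be the set where all $a_j\le0$. The function $\sup_j\psi_j$ is nonnegative and vanishes exactly on $[-1,1]$. So the minimizers form the segment $[-1,1]\times\{1\}$.

Start from $(2,0)$. In *stage* $j$, repeatedly project $(x^k,0)$ onto $\{a_j\le0\}$, until $(-1)^jx^k\ge t_j$. Each projection gives

$$y^{k+1}=\frac{1+\psi_j(x^k)}{1+\eta_j^2}\in[\tfrac12,2],\qquad(-1)^j(x^{k+1}-x^k)=\eta_jy^{k+1}.$$

Thus stage $j$ has at most $1+8/\eta_j$ steps. Throughout it, $|x^k|\le2$ and

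$$-t_{j-1}-2^{-j}\le(-1)^jx^k\le t_j+2^{-j-1}.$$

For $i<j$ it follows that $(-1)^ix^k+t_i\ge2^{-j-1}$. Hence

$$\psi_i(x^k)\le-2^{-j-1}\eta_{j-1}\le-4\eta_j\le\psi_j(x^k). \tag{10.1}$$

The projections in stage $j$ are therefore also the projections onto $S_k=\{a_1\le0,\dots,a_j\le0\}$. These sets decrease to $S$, and $\{x^k\}$ has both $1$ and $-1$ as cluster points. ■

## 11 Removing Assumptions

The same example shows that two hypotheses of Theorem 4.1 cannot be dropped. We add coordinates that absorb the cuts while the planar run crosses the solution segment.

**Proposition 11.1** *The CPLW algorithm, with $g=0$, one Lipschitz constraint $h$, and $\gamma_k=L=1$, can have a bounded run that does not converge weakly in each of the following cases:*

*(a) in $\mathbb R^3$, for a solvable problem without a Lagrange multiplier;*

*(b) in an infinite-dimensional Hilbert space, for a problem satisfying (A1) and (A2).*

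**Proof:** Keep $f=\frac12y^2$ and the run $(x^k,y^k)$ above, and let $X$ be the whole space. If $k$ is the first step of stage $j$, put $\ell_k=a_j$. At the other steps, $\ell_k$ will involve only the added coordinates. Then projection onto $\{\ell_0\le0,\dots,\ell_k\le0\}$ reproduces the planar run. It remains to find a function $h$ having these cuts.

(a) Add a coordinate $s$, with $s^0=1$. At the other steps put $\ell_k=s-2^{-k-1}$. Then $\ell_k(w^k)>0$ for every $k$, while $\ell_i(w^k)\le0$ for $i<k$. Choose $c_k\in(0,1]$ successively, so that $c_k\ell_k(w^i)\le c_i\ell_i(w^i)$ for all $i<k$.

The function $h=\sup_kc_k\ell_k$ is convex and Lipschitz, and $h(w^k)=c_k\ell_k(w^k)$. So $c_k\ell_k$ is a sub-gradient cut at $w^k$. The feasible set is $S\times(-\infty,0]$, so solutions exist. Since the run does not converge, Theorem 4.1 shows that no multiplier exists.

(b) Add a vector $s=(s_0,s_1,\dots)\in\ell^2$, initially zero. At the other steps of stage $j$ put $\ell_k=s_k+5\eta_j$. Step $k$ then changes $s_k$ from $0$ to $-5\eta_j$. Let $h=\sup_k\ell_k$, which is convex and Lipschitz.

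Since $\sum_j(1+8/\eta_j)\eta_j^2<\infty$, the run is bounded and the problem is solvable, with value $\frac12$. Since $h\ge1-y$, we have $f+h\ge\frac12$, so (A1) holds.

We check that $h(w^k)=\ell_k(w^k)$. In stage $j$, the cuts involving $s$ have values at most $5\eta_j$ at $w^k$, and $\psi_i(x^k)\le\eta_{j+1}$ for $i>j$. At the first step of the stage, $\psi_j(x^k)\ge2^{-j}\eta_j\ge\eta_{j+1}$ and $y^k\le1-5\eta_j$. With (10.1), this shows that $a_j$ attains the supremum. At any other step, $a_j(w^k)=0$. So all the $a_i(w^k)$ are at most $\eta_{j+1}+4\eta_j\le5\eta_j=\ell_k(w^k)$. ■

## 12 Related Algorithms

Projection onto a sub-gradient half-space was used for variational inequalities by Fukushima [13], with diminishing step-lengths. Yang [21] used it in the CQ algorithm for consistent problems.

Retaining all the cuts goes back to Cheney and Goldstein [8] and Kelley [15]. Proximal bundle methods add a quadratic term, whose center is moved only when a descent test is passed. Their convergence and complexity analyses [10, 16, 12] use that test. The iteration (9.1), which has no test, is not new. It is described in [4, Section 5.3], where finite termination is proved for polyhedral problems, and accelerated variants are studied in [19]. We know of no earlier proof that its iterates converge for general Lipschitz convex functions with a minimizer.

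For methods driven by a varying convex function, convergence to a non-unique minimizer is usually obtained by assuming a summability condition on the approximations. See Baillon and Cominetti [3], Attouch, Cabot and Czarnecki [2], and [7, Theorem 11.1]. Here the corresponding condition, $\sum_ku_k<\infty$, is a conclusion.

For a fixed convex function, proximal sequences are self-contracted, and so bounded ones have finite length in Euclidean space [18, 11, 5]. That theory does not apply directly here, because the values $\phi_k$ can both rise and fall. It motivated Proposition 5.1, as did the use of configurations without small angles by Lebedeva, Ohta and Zolotov [17]. Lemma 6.1 is a quantitative relative of the fact that a monotone map has large values only on small sets [1]. The selection of good indices in Section 5 is the classical one-sided maximal inequality.

## 13 Conclusions

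In Euclidean space, accumulated sub-gradient half-spaces solve the ASEP with the step-lengths of the original SSEA, under assumptions (A1) and (A2). Under the same assumptions, the proximal cutting-plane method needs no descent test.

The result fails if one keeps a fixed number of recent cuts independent of the dimension, or uses arbitrary decreasing outer approximations. It also fails without multipliers. Unlike the convergence theorem for the PLW algorithm, it has no weak-convergence counterpart in Hilbert space.

The rate in Theorem 4.1 is asymptotic, and the constants in our proof grow rapidly with the dimension. We have not determined whether (A2) can be omitted, or whether the iterates always have finite length.
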